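\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\begin{document}

\title{An Index Coding Converse for Nonlinear Demands and\\ its Application to Coded Caching with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching with $N$ files and $K>N$ users, many transmissions of the Maddah-Ali--Niesen (MAN) scheme are redundant. Removing them is optimal under uncoded placement when users demand files or linear combinations of files. Wan, Tuninetti and Piantanida obtained this saving for file demands by distributed source coding, with a scheme that needs no linear structure. This paper asks whether the saving survives when each user demands a Boolean function of the files, applied at every bit position. Such demands still have a joint entropy of at most $N$ files.

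We show that asymptotically it does not survive. Consider uncoded placement, arbitrary delivery and worst-case demands. For large $N$, and $K$ at least a polynomial in $N$ that depends on $\epsilon$, the optimal load is at least $1-\epsilon$ times the original MAN load. This holds for every cache size $M$ if polynomials of degree five may be demanded, and for $M\geq 3$ if quadratic polynomials may. In the first case the optimal load divided by $N$ tends to $1-M/4$ for $M\leq2$ and to $1/M$ for $M\geq2$, against $(1-e^{-M})/M$ for linear demands. The acyclic bound cannot prove this. Our converse rests on an entropic sum-product theorem, derived from the polynomial Freiman--Ruzsa theorem and Kneser's theorem for codes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In index coding~\cite{birk,baryossef}, one broadcast must serve several receivers, each of which already holds part of the data. The capacity is unknown in general. The most widely used converse is the acyclic bound~\cite{baryossef,arbab}, which lets a single receiver decode the demands of the others in turn.

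In coded caching~\cite{man}, the side information is designed before the demands are known. A server holds $N$ files and each of $K$ users can store $M$ files. The placement is \emph{uncoded} if users store bits of the files as they are, and delivery is then an index coding problem. Maddah-Ali and Niesen proposed to send XORs of subfiles or, when that is cheaper, to send the library itself. The XORs are optimal under uncoded placement for $K\leq N$~\cite{wtpopt}. For $K>N$ they can be linearly dependent. Yu, Maddah-Ali and Avestimehr (YMA)~\cite{yma} showed that sending a basis meets the acyclic bound. The resulting load is within a factor of about two of the optimum over all placements~\cite{yma2}.

Wan, Tuninetti and Piantanida~\cite{wtp,wtpjournal} gave another account of this saving. Their index coding scheme treats the XORs as correlated sources and compresses them by Slepian--Wolf binning. It reaches the YMA load, and it allows arbitrary functions in place of XORs. This raises a basic question. Is the saving due to the \emph{correlation} among the demands, which arises whenever many users draw on a small library, or is it due to their \emph{linear structure}? The same question about distributed function computation goes back to K\"orner and Marton~\cite{km} and Han and Kobayashi~\cite{hk}.

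The two explanations can be told apart by letting users demand functions of the files. Wan, Sun, Ji, Tuninetti and Caire~\cite{linear} proved that the YMA load remains achievable when the demands are arbitrary linear combinations of files. Other cache-aided computation models have been studied since, including matrix products~\cite{matrix} and linear functions of distributed sources~\cite{cai}. For general Boolean functions and $K>N$, we know of no converse under uncoded placement that exceeds the YMA load.

\paragraph*{Contributions}
We determine the asymptotically optimal worst-case load for Boolean function demands under uncoded placement, when $N$ is large and $K$ is much larger than $N$. Delivery may be any code, linear or not. For a fixed cache size $M$, the limit of the optimal load divided by $N$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Allowed demands & Limit of load$/N$ & Source\\
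\hline
files, or linear functions & $(1-e^{-M})/M$ & \cite{yma,linear}\\
degree at most $d$, for $d=2,3,4$ & $1/M$ if $M\geq3$ & Theorem~\ref{thm:caching}\\
degree at most $d$, for $d\geq5$, or all functions & $1-M/4$ if $M\leq2$; \ $1/M$ if $M\geq2$ & Theorem~\ref{thm:caching}\\
\hline
\end{tabular}
\end{center}
The last two rows are achieved by the original scheme of~\cite{man}. Thus the YMA saving is algebraic: in these cases no use of the correlation among the transmissions improves on that scheme asymptotically. For general functions, the first bits of cache reduce the load at half the rate that they do for linear ones.

The converse has two parts. Theorem~\ref{thm:structure} describes the random binary matrices on which all low-degree polynomials have small entropy. It is a sum-product statement for the ring $\F^n$, in the spirit of the extractor analysis of Barak, Impagliazzo and Wigderson~\cite{biw}. Theorem~\ref{thm:index} combines it with an extremal argument to bound the number of libraries that can share one broadcast message. Our results do not cover coded placement or small systems.

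\paragraph*{Paper Outline}
Section~\ref{sec:model} gives the model, explains why the acyclic bound is insufficient, and states the results that we use. Section~\ref{sec:main} contains the converse and its application to caching. Section~\ref{sec:conc} lists what remains open.

\paragraph*{Notation}
Logarithms have base two and $[1:n]=\{1,\ldots,n\}$. Vectors in $\F^n$ are multiplied coordinatewise, and $\one$ is the all-one vector. For subspaces $S,T\subseteq\F^n$, $ST$ is the span of all products of a vector of $S$ and a vector of $T$. We write $S|_\Uc$ for the projection of $S$ on the coordinates in $\Uc$, and $v\bmod S$ for the coset $v+S$.

\section{System Models and Related Results}
\label{sec:model}

\subsection{Caching Problem with Function Demands}

The library is a uniformly random matrix $W\in\F^{N\times B}$ whose rows are the files. We assume $K\geq N$. In the placement phase, user $k$ stores the entries of $W$ in a set $\Cc_k\subseteq[1:N]\times[1:B]$ with $|\Cc_k|\leq MB$, where $M\in[0,N]$. The sets $\Cc_k$ are otherwise arbitrary.

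For $f:\F^N\to\F$, let $f(W)\in\F^B$ be the result of applying $f$ to every column. In the delivery phase, user $k$ demands $f_k(W)$, where $f_k$ is a polynomial of degree at most $d$. The case $d=N$ allows every Boolean function. The demands are revealed to all, and the server broadcasts $RB$ bits. Let $R^*_d(M)$ be the infimum of the loads $R$ for which some placement allows every demand vector to be served, with error probability tending to zero as $B\to\infty$. It is nondecreasing in $d$.

\subsubsection{The MAN scheme~\cite{man}}
For $M=tN/K$ with $t\in\{0,\ldots,K\}$, split the columns into equal parts $W_\Tc$ indexed by the $t$-subsets $\Tc$ of users. User $k$ stores the parts with $k\in\Tc$. For each set $\Sc$ of $t+1$ users, the server sends $\sum_{k\in\Sc}f_k(W_{\Sc\setminus\{k\}})$. Every user in $\Sc$ can compute all terms but its own, whatever the functions are. The server may also send the whole library. By memory sharing, $R_d^*\leq R_{\rm MAN}$, where $R_{\rm MAN}$ is the lower convex envelope of $(0,N)$ and the points $\big(\frac{tN}{K},\frac{K-t}{t+1}\big)$. This is the load obtained in~\cite{man}.

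Taking $t=\lfloor KM/N\rfloor$ gives $R_{\rm MAN}(M)\leq N/M$. By convexity,
\begin{align}
R_d^*(M)\leq R_{\rm MAN}(M)\leq N\varphi(M),\qquad
\varphi(M):=\begin{cases}1-M/4,& M\leq2,\\ 1/M,& M\geq 2.\end{cases}
\label{eq:upper}
\end{align}

\subsubsection{Linear demands~\cite{yma,linear}}
The optimal load $R_1^*$ is the lower convex envelope of the points $(tN/K,r_t)$, where
\begin{align}
r_t=\sum_{k=1}^{N}\frac{\binom{K-k}{t}}{\binom Kt}
=\frac{K-t}{t+1}\left(1-\frac{\binom{K-N}{t+1}}{\binom K{t+1}}\right).
\label{eq:yma}
\end{align}
For fixed $M>0$, $R_1^*(M)/N\to(1-e^{-M})/M$ as $N$ and $K/N$ grow.

The sequence $r_t=\sum_{k=1}^N\binom{K-t}{k}/\binom Kk$ is convex. So $R_1^*(M)$ interpolates between two consecutive values of $t$, both with $t+1\geq KM/N$. For these, the last fraction in~\eqref{eq:yma} is at most $(1-N/K)^{t+1}\leq e^{-M}$. Therefore
\begin{align}
R_d^*(M)\geq R_1^*(M)\geq(1-e^{-M})\,R_{\rm MAN}(M).
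\label{eq:largeM}
\end{align}

\subsection{Connecting Caching to Index Coding}

Once the caches and demands are fixed, delivery is an index coding problem in which the receivers want functions of the messages. Call $\Lambda\subseteq\F^{N\times B}$ \emph{decodable} if, for every $k$, any two matrices in $\Lambda$ that agree on $\Cc_k$ have the same value of $f_k$. These are the independent sets of the confusion graph of~\cite{alon}.

Suppose that a code of load $R$ serves all users with probability at least $1/2$. The libraries that produce a given broadcast message, and on which all users succeed, form a decodable set. Hence some decodable set satisfies
\begin{align}
\log|\Lambda|\geq(N-R)B-1.
\label{eq:fiber}
\end{align}
We will bound the size of decodable sets. The usual tool for doing so is too weak here.

\begin{example}
\rm
Let $Z_k$ be the cache content of user $k$. For function demands, the acyclic bound reads
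\[
RB\geq\sum_{k=1}^K H\big(f_k(W)\,\big|\,Z_1,\ldots,Z_k,f_1(W),\ldots,f_{k-1}(W)\big)-o(B).
\]
Under the MAN placement, the sum equals $B\sum_k h_k\binom{K-k}{t}/\binom Kt$, where $h_k$ is the entropy of $f_k$ given $f_1,\ldots,f_{k-1}$ on one column. We have $h_k\leq1$ and $\sum_kh_k\leq N$, and the weights decrease with $k$. So the sum is at most $Br_t$ for any functions and any order of the users. The bound is exhausted once the demands determine a column, and it cannot separate nonlinear demands from linear ones.
\hfill$\square$
\end{example}

\subsection{Results from Additive Combinatorics}

For random vectors $P,Q$ in $\F^n$, the Ruzsa distance is $\mathsf d[P;Q]=H(P'+Q')-\frac12H(P)-\frac12H(Q)$, where $P',Q'$ are independent copies of $P,Q$. If $U_L$ is uniform on a subspace $L$, then $H(P'+U_L)=H(P\bmod L)+\dim L$. Hence
\begin{align}
2\,\mathsf d[P;U_L]=H(P\bmod L)+\big(\dim L-H(P\mid P\bmod L)\big),
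\label{eq:ruzsa}
\end{align}
and both terms on the right are nonnegative.

\begin{fact}[{Entropic polynomial Freiman--Ruzsa theorem~\cite[Theorem 1.8]{pfr}}]
\label{f:pfr}
For any random vectors $P,Q$ in $\F^n$ there is a subspace $L$ with $\mathsf d[P;U_L]+\mathsf d[Q;U_L]\leq11\,\mathsf d[P;Q]$.
\end{fact}

\begin{fact}[{Entropic Balog--Szemer\'edi--Gowers lemma~\cite[Lemma A.2]{pfr}}]
\label{f:bsg}
For jointly distributed $P,Q$ in $\F^n$ and $Z=P+Q$,
\[
\sum_z\Pr[Z=z]\;\mathsf d\big[(P|Z=z);(Q|Z=z)\big]\leq3I(P;Q)+2H(Z)-H(P)-H(Q).
\]
\end{fact}

\begin{fact}[Slice rank and analytic rank~\cite{akz,lampert}; see also~\cite{cm}]
\label{f:rank}
There is an absolute constant $C$ with the following property. Let $\tau:V_1\times V_2\times V_3\to\F$ be trilinear, and suppose that $\tau(u,v,\cdot)=0$ for a fraction at least $2^{-\rho}$ of the pairs $(u,v)$. Then $\tau$ vanishes on a product of three subspaces whose codimensions sum to at most $C(\rho+1)$.
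\end{fact}

\begin{fact}[Kneser's theorem for codes~\cite{kneser}]
\label{f:kneser}
Let $S,T\subseteq\F^n$ be subspaces containing $\one$. If $ST$ is not the direct sum of two nonzero subspaces with disjoint supports, then $\dim ST\geq\dim S+\dim T-1$.
\end{fact}

\section{Index Coding Converse and its Application to the Caching Problem}
\label{sec:main}

The idea is as follows. A broadcast can shorten all linear demands at once by confining every file to a coset of one linear code. Products of files leave that code, unless the code essentially repeats or fixes coordinates. Repeating or fixing columns of the library only produces a smaller problem of the same kind, again with uncoded caches. In an extremal instance this option has been used up, and the demands must then be delivered at essentially their full length.

Throughout Sections~\ref{sec:structure} and~\ref{sec:index}, $d\in\{2,3,4,5\}$ and
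\[
\lambda:=(3d+1)/4\in[7/4,\,4].
\]
All constants hidden in $O(\cdot)$ are absolute.

\subsection{Entropy of Polynomials of a Random Matrix}
\label{sec:structure}

A \emph{splitting} of $\F^n$ is a triple $(S,\Uc,\Qc)$. Here $\Uc\subseteq[1:n]$, $\Qc$ is a partition of $[1:n]\setminus\Uc$, and $S$ is a subspace whose vectors are constant on every part of $\Qc$. We start with a statement of linear algebra.

\begin{lem}
\label{lem:linear}
Let $L_1,\ldots,L_d$ be subspaces of $\F^n$ and let $\rho\geq1$. Suppose that, for every $j<d$,
\[
\dim L_j-\dim(L_j\cap L_{j+1})\leq\rho,\qquad \Pr_{u\in L_1,\,v\in L_j}[uv\in L_{j+1}]\geq2^{-\rho}.
\]
Then there is a splitting with $\dim\big((L_1+S)/S\big)=O(\rho)$ and $|\Qc|+\lambda\dim S|_\Uc\leq\dim L_d+O(\rho)$.
\end{lem}

\begin{IEEEproof}
Write $X\lesssim X'$ if $\dim((X+X')/X')=O(\rho)$. This implies $\dim X|_\Uc\leq\dim X'|_\Uc+O(\rho)$ for every $\Uc$. By hypothesis, $L_1\lesssim L_2\lesssim\cdots\lesssim L_d$.

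Apply Fact~\ref{f:rank} to the form $\langle uv,z\rangle$ on $L_1\times L_j\times L_{j+1}^\perp$. It gives subspaces $A_j\subseteq L_1$ and $D_j\subseteq L_j$ of codimension $O(\rho)$ with $A_jD_j\lesssim L_{j+1}$. Put
\[
S=\langle\one\rangle+\bigcap_{j<d}(A_j\cap D_j),\qquad T_j=\langle\one\rangle+D_j.
\]
Then $L_1\lesssim S\lesssim L_1$, $S\subseteq T_j$ and $L_j\lesssim T_j$. Moreover $ST_j\subseteq\langle\one\rangle+D_j+A_jD_j\lesssim L_{j+1}$.

Set $\Uc_d=[1:n]$, and for $j=d-1,\ldots,1$ proceed as follows. Let $V=(ST_j)|_{\Uc_{j+1}}$, and take a finest partition of $\Uc_{j+1}$ into blocks $b$ such that $V=\bigoplus_bV|_b$. There are two kinds of blocks.
\begin{itemize}
\item If $\dim S|_b\leq3$, then $S|_b$ is spanned by $\one$ and two vectors $u,v$. Split $b$ according to the value of $(u_i,v_i)$, and put the nonempty classes in $\Qc$. The indicator of each class has the form $(u+x\one)(v+y\one)$ with $x,y\in\F$. It lies in $V|_b$ because $S\subseteq T_j$. So there are at most $\dim V|_b$ classes.
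\item If $\dim S|_b\geq4$, Fact~\ref{f:kneser} gives $\dim V|_b\geq\dim T_j|_b+\frac34\dim S|_b$.
\end{itemize}
Let $\Uc_j$ be the union of the blocks of the second kind, and let $q_j$ be the number of classes added to $\Qc$. Summing over the blocks,
\[
\dim L_{j+1}|_{\Uc_{j+1}}\geq q_j+\dim L_j|_{\Uc_j}+\tfrac34\dim S|_{\Uc_j}-O(\rho).
\]
Take $\Uc=\Uc_1$, which is contained in every $\Uc_j$, and add these $d-1$ inequalities. The claim follows from $S\lesssim L_1$ and $1+\frac34(d-1)=\lambda$.
\end{IEEEproof}

Let $\Fc_t$ be the set of polynomials in $N$ variables that are sums of at most $t$ monomials, each of degree at most $d$.

\begin{thm}[Entropic sum-product theorem]
\label{thm:structure}
For every $\eta>0$ there are integers $t$ and $n_0$ with the following property. Let $Y$ be a random matrix in $\F^{N\times n}$ with any distribution, where $N\geq1$ and $n\geq n_0$. Denote its rows by $Y_1,\ldots,Y_N$, and let $h=\max_{f\in\Fc_t}H(f(Y))$. Then there are a finite random variable $\Omega$, jointly distributed with $Y$, and a splitting $(S,\Uc,\Qc)$ determined by $\Omega$, such that
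\begin{subequations}
\begin{align}
I(Y;\Omega)&\leq tn,\label{eq:s1}\\
\textstyle\sum_{a=1}^NH(Y_a\bmod S\mid\Omega)&\leq\eta Nn,\label{eq:s2}\\
\E\big[\,|\Qc|+\lambda\dim S|_\Uc\big]&\leq h+\eta n.\label{eq:s3}
\end{align}
\end{subequations}
\end{thm}

\begin{IEEEproof}
Let $\kappa\in(0,1)$ be small. Set $\kappa_1=\kappa$ and $\kappa_{j+1}=\kappa\,4^{-1/\kappa_j}$, which is a decreasing sequence. Let $s=36\lceil2^{1/\kappa_d}\rceil$.

\emph{Step 1: making random rows nearly independent.}
This step is the pinning argument of~\cite{montanari,rt}. A \emph{sample} consists of a uniform index $a\in[1:N]$ and a fair coin. Its \emph{value} is $Y_a$ on heads and $\one$ on tails. Draw samples independently of each other and of $Y$. Let $\xi$ collect all indices and coins, and let $V_1,V_2,\ldots$ be the values.

The numbers $u_m=H(V_{m+1}\mid\xi,V_1,\ldots,V_m)$ lie in $[0,n]$, and are nonincreasing by exchangeability. So there is $m\leq s\lceil s/\kappa_d\rceil$ with $u_m-u_{m+s}\leq\kappa_dn/s$. Write $\Hh$ and $\widehat I$ for entropy and mutual information conditioned on $(\xi,V_1,\ldots,V_m)$. For disjoint sets $\mathcal I,\mathcal J$ of later samples with $|\mathcal I|+|\mathcal J|\leq s$, the chain rule gives
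\begin{align}
\widehat I(V_{\mathcal I};V_{\mathcal J})=\sum_{i=0}^{|\mathcal I|-1}\big(u_{m+i}-u_{m+|\mathcal J|+i}\big)\leq\kappa_dn.
\label{eq:pin}
\end{align}
No application of~\eqref{eq:pin} below involves more than $s$ later samples.

\emph{Step 2: a subspace for each degree.}
A \emph{$j$-monomial} is the product of the values of $j$ later samples. A \emph{$(j,r)$-sum} is a sum of $r$ such monomials built from disjoint samples. Let $g_j(r)$ be the entropy $\Hh$ of a $(j,r)$-sum. Since $0\leq g_j\leq n$, for each $j\in[1:d]$ there is a power of two $t_j\leq2^{1/\kappa_j}$ with
\[
g_j(2t_j)\leq g_j(t_j)+\kappa_jn.
\]
Abbreviate $g_j=g_j(t_j)$.

Let $P,P'$ be $(j,t_j)$-sums on disjoint samples, and let $Z=P+P'$. Apply Fact~\ref{f:bsg} for each value of $(\xi,V_1,\ldots,V_m)$. On average its right side is at most $3\kappa_dn+2\kappa_jn\leq5\kappa_jn$. Now apply Fact~\ref{f:pfr} for each value of $Z$ as well. By~\eqref{eq:ruzsa}, we obtain a random subspace $L_j$ with
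\begin{align}
\Hh(P\bmod L_j\mid Z)\leq110\kappa_jn,\qquad \E\dim L_j\leq g_j+110\kappa_jn.
\label{eq:Lj}
\end{align}
We choose $L_j$ as a function of the conditional law of $(P,P')$. It then depends only on the indices, coins and values of the first $m$ samples and of the samples in $P,P'$.

Let $Q$ be either a $(j,t_j)$-sum or a single $j$-monomial, built from other samples. In the first case $\Hh(P+Q)=g_j(2t_j)$. In the second case $\Hh(P+Q)\leq g_j(2t_j)+\kappa_dn$, because by~\eqref{eq:pin} adding $t_j-1$ further monomials lowers the entropy by at most $\kappa_dn$. In both cases,
\begin{align*}
g_j+2\kappa_jn&\geq\Hh(P+Q\mid Z)\\
&\geq\Hh\big((P+Q)\bmod L_j\mid Z\big)+\Hh(P\mid Z,Q,P\bmod L_j)\\
&\geq\Hh(Q\bmod L_j\mid Z)+\Hh(P\mid Z,Q)-2\Hh(P\bmod L_j\mid Z).
\end{align*}
Also $\Hh(P\mid Z,Q)\geq\Hh(P,P'\mid Q)-\Hh(Z)\geq g_j-3\kappa_jn$, by two uses of~\eqref{eq:pin}. Hence $\Hh(Q\bmod L_j\mid Z)\leq225\kappa_jn$.

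Carry out this construction on disjoint samples for $j=1,\ldots,d$. Let $\Omega$ consist of the indices, coins and values of the first $m$ samples and of the samples in all the pairs $P,P'$. Call the other samples \emph{fresh}. Then $\Omega$ determines $L_1,\ldots,L_d$, and $I(Y;\Omega)\leq(m+s)n$. For a fresh $(j,t_j)$-sum or a fresh $j$-monomial $Q$,
\begin{align}
\Hh(Q\bmod L_j\mid\Omega)\leq225\kappa_jn.
\label{eq:fresh}
\end{align}

\emph{Step 3: the subspaces nearly multiply.}
Fix $j<d$. Let $P$ now be a $(1,t_1)$-sum and $Q$ a $(j,t_j)$-sum, on disjoint fresh samples. The product $PQ$ is a sum of $t_1t_j$ terms, each of which is a fresh $(j+1)$-monomial. Since $t_1t_j\kappa_{j+1}\leq\kappa$, subadditivity and~\eqref{eq:fresh} give
\[
\Hh(PQ\bmod L_{j+1}\mid\Omega)=O(\kappa n).
\]
A $(j+1)$-monomial is a $j$-monomial when its last coin shows tails, which has probability $1/2$. So a fresh $j$-monomial has conditional entropy at most $450\kappa_{j+1}n$ modulo $L_{j+1}$. Therefore $\Hh(Q\bmod L_{j+1}\mid\Omega)=O(\kappa n)$ as well.

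By~\eqref{eq:pin}, $\Hh(Q\mid\Omega)\geq g_j-\kappa n$ and $\Hh(P,Q\mid\Omega)\geq g_1+g_j-2\kappa n$. Combining these estimates with~\eqref{eq:Lj} and~\eqref{eq:fresh},
\begin{align}
\Hh(Q\mid\Omega,\,Q\bmod L_j,\,Q\bmod L_{j+1})&\geq\E\dim L_j-O(\kappa n),\label{eq:nest}\\
\Hh(P,Q\mid\Omega,\,P\bmod L_1,\,Q\bmod L_j,\,PQ\bmod L_{j+1})&\geq\E[\dim L_1+\dim L_j]-O(\kappa n).\label{eq:mult}
\end{align}
The left side of~\eqref{eq:nest} is at most $\E\dim(L_j\cap L_{j+1})$.

For~\eqref{eq:mult}, count the pairs $(u,v)$ for which $u$, $v$ and $uv$ lie in given cosets of $L_1$, $L_j$ and $L_{j+1}$. For fixed $u$ this is an affine system in $v$, which has no more solutions than the homogeneous system $v\in L_j$, $uv\in L_{j+1}$. Fixing $v\in L_j$ and repeating the argument in $u$, we find that the count is at most
\[
\big|\{(u,v)\in L_1\times L_j:uv\in L_{j+1}\}\big|.
\]
The left side of~\eqref{eq:mult} is at most the expected logarithm of this number. It follows that
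\[
\rho:=1+\sum_{j<d}\Big(\dim L_j-\dim(L_j\cap L_{j+1})-\log\Pr_{u\in L_1,\,v\in L_j}[uv\in L_{j+1}]\Big)
\]
satisfies $\E\rho\leq1+O(\kappa n)$.

\emph{Step 4: conclusion.}
For each value of $\Omega$, apply Lemma~\ref{lem:linear} with this $\rho$. Take $n_0=\lceil1/\kappa\rceil$ and $t=s\lceil s/\kappa_d\rceil+s$. Then~\eqref{eq:s1} holds and $\E\rho=O(\kappa n)$.

With probability $1/2$, a fresh $1$-monomial is a row whose index is uniform and independent of $(Y,\Omega)$. So~\eqref{eq:fresh} and $\dim((L_1+S)/S)=O(\rho)$ bound the left side of~\eqref{eq:s2} by $O(\kappa Nn)$.

Given $\xi$, a $(d,t_d)$-sum equals $f(Y)$ for some $f\in\Fc_t$, so $g_d\leq h$. By~\eqref{eq:Lj}, the left side of~\eqref{eq:s3} is at most $h+O(\kappa n)$. Choosing $\kappa$ small enough in terms of $\eta$ completes the proof.
\end{IEEEproof}

\subsection{Converse for Index Coding with Polynomial Demands}
\label{sec:index}

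\begin{thm}
\label{thm:index}
For every $\epsilon,\alpha_0\in(0,1)$ there are $c$, $N_0$ and $B_0$ with the following property. Let $N\geq N_0$, $K\geq N^c$, $B\geq B_0$ and $M\in[0,N]$. Let $\Cc_1,\ldots,\Cc_K$ be any side information sets of size at most $MB$. Then there are demands $f_1,\ldots,f_K$ of degree at most $d$ for which every nonempty decodable set $\Lambda$ satisfies
\begin{align}
\frac{\log|\Lambda|}{NB}\leq\alpha+(1+\epsilon)\frac{(1-\alpha)^2M}{4}+2\epsilon
\label{eq:index}
\end{align}
for all $\alpha\in[0,\alpha_0]$ with $\lambda(1+\sqrt\alpha)^2\geq4$.
\end{thm}

\begin{IEEEproof}
Put $\eta=\epsilon^3/100$ and take $t,n_0$ from Theorem~\ref{thm:structure}. Let $c=6t+4$ and $B_0=n_0/\epsilon$. We take $N_0$ large enough that $|\Fc_t|\leq N^{6t}$ and $t\leq\eta N$, and we enlarge it once more at the end.

\emph{Step 1: choice of the demands.}
Let $\mu(a,i)$ be the fraction of all users that store entry $(a,i)$. Then $\sum_{a,i}\mu(a,i)\leq MB$. For a group $G$ of $N^3$ users, define $\mu_G(a,i)$ in the same way. If $G$ is uniformly random, then $\mu_G(a,i)$ has mean $\mu(a,i)$ and variance at most $\mu(a,i)/N^3$. By the Cauchy--Schwarz inequality,
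\[
\E\sum_{a,i}|\mu_G(a,i)-\mu(a,i)|\leq\sqrt{NB\cdot MB/N^3}\leq B/\sqrt N.
\]
Draw $2|\Fc_t|$ disjoint groups at random. For some outcome, at least half of them satisfy
\begin{align}
\sum_{a,i}|\mu_G(a,i)-\mu(a,i)|\leq2B/\sqrt N.
\label{eq:group}
\end{align}
Assign one such group to each $f\in\Fc_t$, and let all its members demand $f$. The remaining users demand anything.

\emph{Step 2: an extremal configuration.}
Let $\Lambda$ be decodable, and suppose that~\eqref{eq:index} fails for an admissible $\alpha$. Put
\[
\gamma=(1+\epsilon)(1-\alpha)^2N/4.
\]
A \emph{configuration} $(\Lambda',\Pc,\Gamma)$ consists of a nonempty set $\Lambda'\subseteq\Lambda$, a family $\Pc$ of disjoint nonempty sets of columns, and a set of \emph{cells} $\Gamma\subseteq[1:N]\times\Pc$. We require that the difference of any two matrices in $\Lambda'$ be constant on $\{a\}\times p$ for every cell $(a,p)\in\Gamma$, and zero on all other entries. For a cell $x=(a,p)$ let
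\[
\mu_x=\sum_{i\in p}\mu(a,i),\qquad\omega_x=\alpha+\gamma\mu_x,
\]
and write $\omega(\Tc)=\sum_{x\in\Tc}\omega_x$. Choose a configuration that maximizes
\[
\Phi=\log|\Lambda'|-\omega(\Gamma)-\epsilon N|\Pc|.
\]
The configuration formed by $\Lambda$, all singletons and all cells has $\Phi>\epsilon NB$, because~\eqref{eq:index} fails. So does the maximizer. Let $n=|\Pc|$. Since $\log|\Lambda'|\leq Nn$, we get
\begin{align}
n\geq\epsilon B\geq n_0,\qquad\log|\Lambda'|>\epsilon Nn.
\label{eq:size}
\end{align}

Take a uniformly random matrix in $\Lambda'$ and keep one fixed column from each $p\in\Pc$. Call the result $Y\in\F^{N\times n}$, and write $Y_x$ for its entry at a cell $x$. The entries of $Y$ outside $\Gamma$ are constant, and $H(Y)=\log|\Lambda'|$.

For $\Tc\subseteq\Gamma$, fix the most likely value of $Y_\Tc$. This gives a configuration with cells $\Gamma\setminus\Tc$, and it lowers $\log|\Lambda'|$ by at most $H(Y_\Tc)$. By maximality,
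\begin{align}
H(Y_\Tc)\geq\omega(\Tc)\quad\text{for all }\Tc\subseteq\Gamma.
\label{eq:spread}
\end{align}
In particular $\omega_x\leq1$ and $\mu_x\leq1/\gamma$ for $x\in\Gamma$. We now compare the two quantities
\[
h=\max_{f\in\Fc_t}H(f(Y)),\qquad D=\sum_{x\in\Gamma}\mu_x(1-\omega_x).
\]

\emph{Step 3: decodability bounds $h$ by $D$.}
Fix $f\in\Fc_t$. Order the cells of $\Gamma$ by nonincreasing $\mu_x$, and let
\[
\delta_x=1-H\big(Y_x\mid (Y_{x'})_{x'<x},\,f(Y)\big)\in[0,1].
\]
For a user $k$ in the group of $f$, let $\Tc_k$ be the set of cells $(a,p)\in\Gamma$ such that $\Cc_k$ meets $\{a\}\times p$. On $\Lambda'$, the entries $Y_{\Tc_k}$ determine the cache of user $k$, and hence they determine $f(Y)$. Therefore
\[
H(f(Y))=H(Y_{\Tc_k})-H(Y_{\Tc_k}\mid f(Y))\leq\sum_{x\in\Tc_k}\delta_x,
\]
by the chain rule, as in the proof of Shearer's lemma~\cite{shearer}. The fraction of the group $G$ for which $(a,p)\in\Tc_k$ is at most $\sum_{i\in p}\mu_G(a,i)$. Averaging over the group and using~\eqref{eq:group},
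\[
H(f(Y))\leq\sum_{x\in\Gamma}\mu_x\delta_x+2B/\sqrt N.
\]
For every initial segment $\Tc$ of the order, \eqref{eq:spread} gives
\[
\sum_{x\in\Tc}\delta_x=|\Tc|-H(Y_\Tc\mid f(Y))\leq|\Tc|-H(Y_\Tc)+n\leq\sum_{x\in\Tc}(1-\omega_x)+n.
\]
Summation by parts yields $\sum_x\mu_x\delta_x\leq D+n\max_x\mu_x$. With~\eqref{eq:size}, we conclude that
\begin{align}
h\leq D+\Big(\frac1\gamma+\frac{2}{\epsilon\sqrt N}\Big)n.
\label{eq:hD}
\end{align}

\emph{Step 4: consequences of the sum-product theorem.}
Apply Theorem~\ref{thm:structure} to $Y$, identifying $\Pc$ with $[1:n]$. Let $V_1$ be the space of vectors that are constant on each part of $\Qc$. Let $V_0\subseteq V_1$ consist of those that also vanish on $\Uc$. Write $Y\bmod V_i$ for the list of the cosets of all rows. We have $S\subseteq V_1$ and $\dim((S+V_0)/V_0)=\dim S|_\Uc$. So~\eqref{eq:s1}, \eqref{eq:s2} and $t\leq\eta N$ give
\begin{align}
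H(Y\mid\Omega,\,Y\bmod V_1)&\geq\log|\Lambda'|-2\eta Nn,\label{eq:V1}\\
H(Y\mid\Omega,\,Y\bmod V_0)&\geq\log|\Lambda'|-2\eta Nn-N\,\E\dim S|_\Uc.\label{eq:V0}
\end{align}

Fix a value of $(\Omega,Y\bmod V_1)$, and let $\Lambda''\subseteq\Lambda'$ be the set of matrices that remain possible. Merge the column sets within each part of $\Qc$, and keep those in $\Uc$ together with their cells. Retain a merged cell only if all its constituent cells are in $\Gamma$; otherwise its entries are constant on $\Lambda''$. The result is a configuration with $|\Qc|+|\Uc|$ column sets and total weight at most $\omega(\Gamma)$. By maximality,
\[
\log|\Lambda''|\leq\log|\Lambda'|-\epsilon N(n-|\Uc|-|\Qc|).
\]
Averaging and comparing with~\eqref{eq:V1},
\begin{align}
\E[n-|\Uc|]\leq\E|\Qc|+2\eta n/\epsilon.
\label{eq:merge}
\end{align}

If we fix $(\Omega,Y\bmod V_0)$ instead, the cells $\Gamma_\Uc:=\Gamma\cap([1:N]\times\Uc)$ become constant and can be deleted. Maximality now gives $\log|\Lambda''|\leq\log|\Lambda'|-\omega(\Gamma_\Uc)$. By~\eqref{eq:V0},
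\begin{align}
\E\,\omega(\Gamma_\Uc)\leq N\,\E\dim S|_\Uc+2\eta Nn.
\label{eq:freeze}
\end{align}
Finally, the left side of~\eqref{eq:V0} is at most $N\,\E|\Qc|$. Together with~\eqref{eq:size} and~\eqref{eq:s3}, this gives
\begin{align}
h\geq(\epsilon-3\eta)n\geq\epsilon n/2.
\label{eq:hlarge}
\end{align}

\emph{Step 5: the contradiction.}
For every real $\omega$,
\[
(\omega-\alpha)(1-\omega)\leq\frac{(1-\alpha)^2}4
\qquad\text{and}\qquad
(\omega-\alpha)(1-\omega)\leq(1-\sqrt\alpha)^2\omega.
\]
The second inequality is a rearrangement of $(\omega-\sqrt\alpha)^2\geq0$. Since $\mu_x=(\omega_x-\alpha)/\gamma$ and $\lambda(1+\sqrt\alpha)^2\geq4$, they imply
\[
\mu_x(1-\omega_x)\leq\frac{\min\{1,\lambda\omega_x\}}{(1+\epsilon)N}.
\]
Use the second term of the minimum on $\Gamma_\Uc$. Use the first term on the other cells, of which there are at most $N(n-|\Uc|)$. Taking expectations and applying~\eqref{eq:merge}, \eqref{eq:freeze} and~\eqref{eq:s3},
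\[
(1+\epsilon)D\leq\E\big[|\Qc|+\lambda\dim S|_\Uc\big]+2\eta n/\epsilon+8\eta n\leq h+11\eta n/\epsilon.
\]
Insert this in~\eqref{eq:hD} and use~\eqref{eq:hlarge}:
\[
\frac{\epsilon^2}{4}\leq\frac{\epsilon}{1+\epsilon}\cdot\frac hn\leq\frac{11\epsilon^2}{100}+\frac{4}{(1-\alpha_0)^2N}+\frac2{\epsilon\sqrt N}.
\]
This is false once $N_0$ is large enough in terms of $\epsilon$ and $\alpha_0$.
\end{IEEEproof}

\subsection{Application to the Caching Problem}

\begin{thm}
\label{thm:caching}
For every $\epsilon\in(0,1)$ there are $c$ and $N_0$ such that, for all $N\geq N_0$ and $K\geq N^c$, the optimal worst-case load under uncoded placement satisfies
\begin{align}
(1-\epsilon)\,R_{\rm MAN}(M)\leq R_d^*(M)\leq R_{\rm MAN}(M)
\label{eq:main}
\end{align}
in each of the following cases:
\begin{enumerate}
\item $d\geq5$ and $0\leq M\leq N$;
\item $d\geq2$ and $3\leq M\leq N$.
\end{enumerate}
In both cases, for fixed $M$,
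\[
\lim_{N\to\infty}\ \limsup_{K\to\infty}\ \left|\frac{R_d^*(M)}{N}-\varphi(M)\right|=0,
\]
where $\varphi(M)=1-M/4$ for $M\leq2$ and $\varphi(M)=1/M$ for $M\geq2$.
\end{thm}

\begin{IEEEproof}
The upper bounds are given by~\eqref{eq:upper}. By monotonicity in $d$, it is enough to treat $d=5$ in the first case and $d=2$ in the second. Let $M_1=\max\{3,\ln(1/\epsilon)\}$. For $M\geq M_1$, the lower bound in~\eqref{eq:main} follows from~\eqref{eq:largeM}.

For $M\leq M_1$, apply Theorem~\ref{thm:index} with $\epsilon'=\epsilon/(3M_1)$ in place of $\epsilon$, and with
\[
\alpha_0=1-\frac2{M_1},\qquad\alpha=1-\frac2{\max\{M,2\}}.
\]
This $\alpha$ is admissible. For $d=5$ we have $\lambda=4$. For $d=2$ and $M\geq3$ we have $\alpha\geq1/3$, and $\frac74(1+1/\sqrt3)^2>4$.

Consider any uncoded placement, with the demands that Theorem~\ref{thm:index} provides for it. Combining~\eqref{eq:fiber} with~\eqref{eq:index} and letting $B\to\infty$,
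\[
\frac{R_d^*(M)}N\geq(1-\alpha)-(1+\epsilon')\frac{(1-\alpha)^2M}4-2\epsilon'\geq\varphi(M)-3\epsilon'.
\]
Here we used $(1-\alpha)-(1-\alpha)^2M/4=\varphi(M)$ and $(1-\alpha)^2M/4\leq1/2$. Since $\varphi(M)\geq1/M_1$,
\[
R_d^*(M)\geq(1-\epsilon)N\varphi(M)\geq(1-\epsilon)R_{\rm MAN}(M).
\]
A fixed $M$ is at most $M_1$ for all small $\epsilon$, so the last display and~\eqref{eq:upper} also give the limit.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

Under uncoded placement, with many files and many more users, the original MAN scheme is asymptotically optimal for worst-case Boolean function demands. Polynomials of degree five already force this at every cache size, and quadratic ones do so for $M\geq3$. The compression of correlated transmissions, which reaches the optimal load for file demands in~\cite{yma,wtp}, therefore depends on the linearity of those demands.

Three questions remain open. The first is the tradeoff for degrees two to four at small cache sizes. The second is the true number of users needed: our exponent $c$ is very large, and we do not know whether $K/N\to\infty$ suffices. The third is whether coded placement, which lowers the load for file demands when $K>N$~\cite{tc}, also does so for nonlinear demands.

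\end{document}
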